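# A short proof of the optimality of conjugate corrections in the limited-memory BNS method for quadratic functions

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Vlček and Lukšan modified the limited-memory BNS method by correcting the newest pair of difference vectors with the older pairs. They proved that, for a strictly convex quadratic function and linearly independent stored steps, the conjugate correction satisfies all stored quasi-Newton conditions. It also minimizes a weighted Frobenius distance to the inverse Hessian among corrections that use the same coefficients for both vectors. We give a short, self-contained proof. In one fixed orthonormal basis, every entry of the error matrix either does not depend on the correction or vanishes for the conjugate one. Under the same assumptions, the argument extends to unequal coefficients, whenever the update is defined, and to all orthogonally invariant norms.

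**Keywords:**
Unconstrained minimization, limited-memory methods, BFGS update, conjugate directions, quadratic functions

## 1 Introduction

This note gives a short proof of the main theorem of Vlček and Lukšan [7, Theorem 3.1]. The theorem concerns a modification of the BNS method [1] for the problem

$$\min f(x),\qquad x\in\mathcal R^N,$$

in the case where $f$ is a strictly convex quadratic function with Hessian $G$.

The BNS method keeps the latest $n$ steps $s_k=x_{k+1}-x_k$ and gradient differences $y_k=\nabla f(x_{k+1})-\nabla f(x_k)$ as the columns of $N\times n$ matrices $S$ and $Y$. It approximates the inverse Hessian by

$$H^{BNS}=SU^{-T}DU^{-1}S^T+\zeta(I-SU^{-T}Y^T)(I-YU^{-1}S^T),\tag{1.1}$$

where $\zeta>0$, $D$ is the diagonal part of $S^TY$, and $U$ is its upper triangular part, diagonal included. Of the quasi-Newton conditions $H^{BNS}Y=S$, only the last is guaranteed. The theorem states that, if $S$ has linearly independent columns, making the steps conjugate restores all these conditions and gives the best approximation of $G^{-1}$ within a family of corrections.

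The proof in [7] rests on Lemmas 2.2, 3.1, 3.2, 3.4 and Corollary 3.1 of that report. It expresses the error through a projector that depends on the correction, calculates the product of two such projectors, and derives a Pythagorean relation from a trace identity. Related optimality results appear in [8] and [9]. Their full texts were not available to us, so we make no comparison with the proofs there.

The closest idea to ours is due to Gower and Richtárik [3, Section 8.8]. By dualizing a least-change problem, they characterize the block BFGS update (see [6]) as the best approximation of $G^{-1}$ in an affine space of symmetric matrices. This offers a second route to the theorem: establish that characterization, identify the conjugately corrected matrix with a block update, and check that its competitors lie in the affine space.

Our proof needs neither the projector and trace calculations nor the block update and its variational theory. It writes the squared error as a sum of squares whose terms are all minimized by the same correction. The ingredients are standard. Preservation of quasi-Newton conditions along conjugate steps is classical (see [2], and [5, Proposition 2.5] for a recent account), as is the symmetry of the triangular factorization of a positive definite matrix. Splitting the space into the range of $S$ and its conjugate complement is familiar from the analysis of limited-memory preconditioners [4]. What we contribute is the shorter argument.

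Section 2 states and proves the theorem. Section 3 applies the same argument to other updates and norms. No result from the literature beyond elementary linear algebra is used.

## 2 Update with corrected difference vectors

We recall the construction of [7] in Section 2.1, keeping its notation, and prove the theorem in Section 2.2.

### 2.1 Decomposition and update

Write $S=[\underline S,s]$ and $Y=[\underline Y,y]$. As in [7, Section 3.2], the older pairs are assumed to have been decomposed already. Thus we have a unit lower triangular matrix $\underline L$, a unit upper triangular matrix $\underline R$ and a positive diagonal matrix $\underline{\tilde D}$ such that

$$\underline{\tilde S}^T\underline{\tilde Y}=\underline L\,(\underline S^T\underline Y)\,\underline R=\underline{\tilde D},\qquad\text{where}\quad \underline{\tilde S}=\underline S\,\underline L^T,\quad \underline{\tilde Y}=\underline Y\,\underline R.\tag{2.1}$$

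The unit diagonals are part of the recursion in [7, Section 3.1]. For these transformed pairs, formula (1.1) gives the symmetric matrix

$$\tilde H=\underline{\tilde S}\,\underline{\tilde D}^{-1}\underline{\tilde S}^T+\zeta\big(I-\underline{\tilde S}\,\underline{\tilde D}^{-1}\underline{\tilde Y}^T\big)\big(I-\underline{\tilde Y}\,\underline{\tilde D}^{-1}\underline{\tilde S}^T\big).\tag{2.2}$$

Given $l,r\in\mathcal R^{n-1}$, the newest pair is corrected to

$$\tilde s=s+\underline S\,l,\qquad \tilde y=y+\underline Y\,r.$$

If $\tilde b=\tilde s^T\tilde y\neq0$, the BFGS update of $\tilde H$ with this pair is

$$\tilde H_+=\frac{\tilde s\tilde s^T}{\tilde b}+\Big(I-\frac{\tilde s\tilde y^T}{\tilde b}\Big)\tilde H\Big(I-\frac{\tilde y\tilde s^T}{\tilde b}\Big).\tag{2.3}$$

The *recursive step* of the decomposition selects $l$ and $r$ by the conjugacy conditions

$$\underline Y^T\tilde s=0,\qquad \underline S^T\tilde y=0.\tag{2.4}$$

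It is *well defined* if (2.4) has a unique solution $(l^*,r^*)$ and $\tilde b>0$ for this solution.

### 2.2 Optimality for quadratic functions

**Theorem 2.1** (Vlček and Lukšan [7]). *Let $f(x)=\frac12(x-x^*)^TG(x-x^*)$ with $G$ symmetric positive definite, let $S$ have linearly independent columns, and let $\tilde H_+$ be given by (2.1)–(2.3) with $l=r$. Then*

*(a) the recursive step is well defined, $l^*=r^*$, and $\tilde b>0$ for every $l=r$;*

*(b) the choice $l=l^*$ gives $\tilde H_+Y=S$;*

*(c) the choice $l=l^*$ minimizes $\|G^{1/2}\tilde H_+G^{1/2}-I\|_F$ over $l\in\mathcal R^{n-1}$.*

**Proof.** (a) Since $Y=GS$, the matrix $A=\underline S^T\underline Y=\underline S^TG\underline S$ is symmetric positive definite. Conditions (2.4) read $Al=-\underline S^TGs=Ar$, so they have a unique solution, and $l^*=r^*$. For any $l=r$ we have $\tilde b=\tilde s^TG\tilde s>0$, because $\tilde s\ne0$ by linear independence.

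(b) By (2.1),

$$\underline L\,A\,\underline L^T=\underline{\tilde D}\,\underline R^{-1}\underline L^T.$$

The left side is symmetric, and the right side is upper triangular with diagonal $\underline{\tilde D}$. Hence both equal $\underline{\tilde D}$, and $\underline R=\underline L^T$. Relations (2.1) and (2.2) give $\tilde H\underline{\tilde Y}=\underline{\tilde S}$, and cancelling the factor $\underline R=\underline L^T$ leaves $\tilde H\underline Y=\underline S$.

For $l=l^*$, it now follows from (2.3) and (2.4) that $\tilde H_+\underline Y=\underline S$. Since (2.3) also gives $\tilde H_+\tilde y=\tilde s$, we get $\tilde H_+y=\tilde s-\underline S\,l^*=s$.

(c) Let $E=G^{1/2}\tilde H_+G^{1/2}-I$. Fix an orthonormal basis $q_1,\dots,q_N$ whose first $n$ vectors span the range of $G^{1/2}S$. Then

$$\|E\|_F^2=\sum_{i,j=1}^N\big(q_i^TEq_j\big)^2.\tag{2.5}$$

For $i>n$, the vector $v_i=G^{1/2}q_i$ is orthogonal to the columns of $S$, and hence to $\tilde s$ for every $l$. By (2.3),

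$$q_i^TEq_j=v_i^T\tilde Hv_j-q_i^Tq_j\qquad (i,j>n),$$

so these terms of (2.5) do not depend on $l$. All the other terms vanish for $l=l^*$, because $E$ is symmetric and

$$EG^{1/2}S=G^{1/2}(\tilde H_+Y-S)=0$$

by (b). Thus $l^*$ minimizes every term of (2.5). □

## 3 Other updates and other norms

The proof of Theorem 2.1 is complete. Its part (c) used only one property of the competing matrices: they all define the same bilinear form on the null space of $S^T$. This yields a stronger statement.

Write $E(H)=G^{1/2}HG^{1/2}-I$. A matrix norm is *orthogonally invariant* if it is unchanged by multiplication by orthogonal matrices on either side. The Frobenius and spectral norms are examples.

**Theorem 3.1.** *Under the assumptions of Theorem 2.1, let $H^*$ be the matrix $\tilde H_+$ for $l=r=l^*$. Let $H$ be any real $N\times N$ matrix satisfying*

$$u^THv=\zeta\,u^Tv\qquad\text{whenever}\quad S^Tu=S^Tv=0.\tag{3.1}$$

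*Then*

$$\|E(H)\|_F^2=\|E(H^*)\|_F^2+\|E(H)-E(H^*)\|_F^2,\tag{3.2}$$

*and $\|E(H^*)\|\le\|E(H)\|$ for every orthogonally invariant norm.*

**Proof.** By (2.2) and (2.3), $H^*$ also satisfies (3.1). In the basis $q_1,\dots,q_N$, the matrices $E(H)$ and $E(H^*)$ therefore have the same entries for $i,j>n$. All other entries of $E(H^*)$ are zero, as shown above. This proves (3.2), and also

$$E(H^*)=\Pi\,E(H)\,\Pi,\qquad \Pi=\sum_{i>n}q_iq_i^T.$$

The matrix $\Pi$ is the average of the orthogonal matrices $I$ and $2\Pi-I$. By the triangle inequality, multiplication by $\Pi$ on either side cannot increase an orthogonally invariant norm. □

Direct substitution shows that (3.1) holds for the matrix (2.3) with arbitrary $l,r$ such that $\tilde b\ne0$. It also holds for the uncorrected BNS matrix (1.1) with the same $S$, $Y$ and $\zeta$. Under the assumptions of Theorem 2.1, none of these matrices has a smaller error $E(H)$ than $H^*$ in any orthogonally invariant norm.

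For $H=\tilde H_+$ with $l=r$, identity (3.2) is the Pythagorean relation obtained in [7]. For symmetric $H$, the Frobenius case of Theorem 3.1 is a form of the best-approximation property in [3, Section 8.8].
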